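\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\KL}{D_\text{KL}(pr \parallel q)}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Classification Error Bound for Low Bayes Error Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier that decides with a trained model distribution generally makes more errors than one that knows the true distribution. Yang, Eminyan, Schl\"uter and Ney determined the smallest Kullback--Leibler divergence compatible with a given error mismatch when the Bayes error does not exceed a threshold. In this work, we give a short, self-contained proof of their bound. The model distribution is reweighted in favor of the Bayes decision, and the inequality $\log u \geq 1-1/u$ is applied once. This gives a family of linear bounds with one parameter. One value of the parameter yields the tight bound on both of its segments, and another yields its known linear approximation. We then verify tightness for joint distributions and class priors. For sequences, the same proof needs a constraint only on the position-averaged Bayes error.
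\end{abstract}

\section{Introduction}
Systems for statistical classification, for example speech recognizers, are evaluated by their classification error but trained with the cross-entropy loss. Each measure has an optimum that is fixed by the true distribution. The distance from the optimum is the error mismatch for the first measure and the Kullback--Leibler (KL) divergence for the second. A bound between these two quantities therefore states what training guarantees about the decisions.

Ney obtained such bounds in \cite{ney2003relationship}. For an arbitrary true distribution, the tight bound is due to Nussbaum-Thom, Schl\"uter et al.\ \cite{nussbaum2013relative,schluter2013novel}. Many tasks have a low Bayes error, and then a stronger guarantee holds. Foster and Krishnamurthy \cite{foster2021efficient} proved guarantees of this kind, up to constant factors, for classifiers trained with the logarithmic loss. Yang, Eminyan, Schl\"uter and Ney found the tight bound under a threshold on the Bayes error. It is Theorem~1 of \cite{yang2025classification}, where it is linearized and applied to class priors and sequences. Its proof, the only one known to us, is given in \cite{yang2024refined}. That proof starts from a bound for each single observation and combines these local bounds by means of further lemmas.

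In this work, we prove the same theorem directly on the joint distributions. Our tool is a standard one: a distribution is multiplied by a factor $1+sz$, where $s$ is a parameter and $z$ is a bounded function of the outcome. Such factors appear in Kelly's analysis of gambling \cite{kelly1956new} and in the dual formula of Honda and Takemura for the minimum KL divergence under a mean constraint \cite[Thm.~5]{honda2011asymptotically}. We choose $z$ so that the Bayes error constraint enters as a bound on a single coefficient. No cited result is used in the proofs. The contributions are:
\begin{itemize}
    \item A proof of the full bound that needs no auxiliary lemma and treats both segments together
    \item A derivation of the linear approximation by substitution, without derivatives or convexity of the bound
    \item A proof of the bound for sequences that constrains only the average Bayes error
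\end{itemize}

\section{Statistical Measures}
We use the notation of \cite{yang2025classification}. Let $pr(c,x)$ be the true distribution and $q(c,x)$ the model distribution of a discrete class $c\in\mathcal{C}$ and a discrete observation $x\in\mathcal{X}$. A posterior model is the special case $q(c,x)=q(c|x)\,pr(x)$. The Bayes and model-based decision rules are
\begin{equation}
\begin{aligned}
    c_*(x) &= \argmax_c pr(c,x),\\
    c_q(x) &= \argmax_c q(c,x),
\end{aligned}
\label{eq:rules}
\end{equation}
with ties broken arbitrarily. Their classification errors are
\begin{equation}
\begin{aligned}
    E_* &= 1-\sum_x pr(c_*(x),x),\\
    E_q &= 1-\sum_x pr(c_q(x),x),
\end{aligned}
\end{equation}
and the error mismatch is $\Delta_q=E_q-E_*\in[0,1]$. The KL divergence is
\begin{equation}
    \KL=\sum_{x,c} pr(c,x)\log\frac{pr(c,x)}{q(c,x)}.
\end{equation}
Logarithms are natural, $0\log 0=0$, and sums weighted by $pr$ run over the support of $pr$. The Kronecker delta is written $\delta$.

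\section{Classification Error Bounds}
\subsection{Existing Error Bounds}
\label{sec:existing}
Without a constraint on $pr$, the tight bound is $\KL\geq g(\Delta_q)$ \cite{nussbaum2013relative,schluter2013novel}, where
\begin{equation}
    g(u):=\frac{1+u}{2}\log(1+u)+\frac{1-u}{2}\log(1-u).
    \label{eq:g}
\end{equation}

The refinement for a low Bayes error, Theorem~\ref{theorem:refined} below, has two segments. In \cite{yang2024refined}, the second is taken from the unconstrained bound, and the first is derived in four stages:
\begin{enumerate}
    \item A local bound is proved for each observation, for any $f$-divergence, by aggregating classes and comparing difference quotients (Theorem~1 there).
    \item The two decision rules are shown to agree on some observation, which is removed by renormalization (Lemma~2).
    \item The renormalized mismatch is bounded from below by an analysis of the constraint (Lemma~3).
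    \item These results are combined by the chain rule, Jensen's inequality and the monotonicity of $g(u)/u$.
\end{enumerate}
The proof below needs none of these stages, and it does not assume the unconstrained bound.

\subsection{Error Bound with a Constraint on $E_*$}

\begin{theorem}[Yang et al.\ \cite{yang2025classification,yang2024refined}]
\label{theorem:refined}
If $E_*\leq t<0.5$, then $\KL\geq h_t(\Delta_q)$, where
\begin{equation*}
    h_t(\Delta):=
    \begin{cases}
    (\Delta+2t)\,g\big(\frac{\Delta}{\Delta+2t}\big), & 0\leq\Delta<1-2t,\\[2pt]
    g(\Delta), & 1-2t\leq\Delta\leq 1,
    \end{cases}
\end{equation*}
and $h_0(0)$ is read as $0$.
\end{theorem}

\begin{proof}
Compare the two decision rules by
\begin{equation}
    z(c,x):=\delta\big(c,c_*(x)\big)-\delta\big(c,c_q(x)\big)\in\{-1,0,1\},
    \label{eq:z}
\end{equation}
and let $b$ be the probability of $z=-1$ under $pr$. The mean of $z$ under $pr$ is $\Delta_q$, so $z=1$ has probability $\Delta_q+b$. These two probabilities sum to at most $1$, and the Bayes rule errs whenever $z=-1$. Hence
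\begin{equation}
    b\leq\tau:=\min\Big\{t,\ \frac{1-\Delta_q}{2}\Big\}.
    \label{eq:tau}
\end{equation}

For $0\leq s<1$, reweight the model to $q_s:=(1+sz)\,q\geq 0$. This does not increase the total mass:
\begin{equation*}
    \sum_{x,c}q_s=1+s\sum_x\underbrace{\big[q(c_*(x),x)-q(c_q(x),x)\big]}_{\leq 0\text{ by \eqref{eq:rules}}}\leq 1.
\end{equation*}
We may assume $q>0$ on the support of $pr$, since the divergence is infinite otherwise. By $\log u\geq 1-1/u$,
\begin{align}
    &\KL=\underbrace{\sum_{x,c}pr\log\frac{pr}{q_s}}_{\geq\,1-\sum q_s\,\geq\,0}+\sum_{x,c}pr\log(1+sz)\notag\\
    &\qquad\geq(\Delta_q+b)\log(1+s)+b\log(1-s).
    \label{eq:key}
\end{align}
The coefficient of $b$ is $\log(1-s^2)\leq 0$, so \eqref{eq:tau} gives
\begin{equation}
    \KL\geq(\Delta_q+\tau)\log(1+s)+\tau\log(1-s).
    \label{eq:family}
\end{equation}

Finally, let $m:=\Delta_q+2\tau=\min\{\Delta_q+2t,1\}$, so that $h_t(\Delta_q)=m\,g(\Delta_q/m)$ on both segments. If $\tau>0$, choose $s=\Delta_q/m$. Then $\Delta_q+\tau=m\frac{1+s}{2}$ and $\tau=m\frac{1-s}{2}$, and the right-hand side of \eqref{eq:family} is $m\,g(s)=h_t(\Delta_q)$. If $\tau=0$, letting $s\to 1$ gives $\Delta_q\log 2=h_t(\Delta_q)$.
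\end{proof}

The argument for $\KL\geq m\,g(\Delta_q/m)$ does not use $t<0.5$. With $t=1$, the constraint is empty and $m=1$, so the unconstrained bound of Section~\ref{sec:existing} is proved as well.

\subsection{Linear Approximation of the Bound}
Let $E_*\leq t$ with $0<t<0.5$. Substituting $s=1-2t$ into \eqref{eq:key} and using $b\leq t$, we obtain
\begin{equation}
    \KL\geq\Delta_q\log(2-2t)+t\log\big(4t(1-t)\big).
    \label{eq:linear}
\end{equation}
This is the linear bound of \cite{yang2025classification}, with the same constants. There, it is deduced from Theorem~\ref{theorem:refined} through the derivative and the convexity of $h_t$.

\subsection{Tightness and the Error Bound for Class Priors}
For completeness, we verify that $h_t$ cannot be improved. The distributions are those of \cite{yang2025classification,yang2024refined}, written as one family for both segments. For zero mismatch, let $pr=q$ be a point mass. Otherwise, fix $t\in[0,0.5)$ and a target mismatch $\Delta\in(0,1]$, and put
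\begin{equation*}
    \tau=\min\Big\{t,\frac{1-\Delta}{2}\Big\},\quad m=\Delta+2\tau,\quad s=\frac{\Delta}{m}.
\end{equation*}
For $0<\epsilon<1$, place all the mass on three joint events:
\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
        & (c_1,x_1) & (c_2,x_2) & (c_3,x_2)\\ \hline
    pr  & 1-m & \Delta+\tau & \tau\\
    q   & 1-m & \frac{m}{2}(1-\epsilon) & \frac{m}{2}(1+\epsilon)
\end{array}
\end{equation*}
The observation $x_1$ contributes no errors, while $c_*(x_2)=c_2$ and $c_q(x_2)=c_3$. Thus $E_*=\tau\leq t$ and $\Delta_q=\Delta$. Moreover,
\begin{equation*}
    \KL=(\Delta+\tau)\log\frac{1+s}{1-\epsilon}+\tau\log\frac{1-s}{1+\epsilon},
\end{equation*}
which tends to $m\,g(s)=h_t(\Delta)$ as $\epsilon\to 0^+$. This family also explains the reweighting in the proof: in the limit, $(1+sz)\,q$ equals $pr$, so nothing is lost in \eqref{eq:key}.

For class priors, one considers models of the form $q(c,x)=q(c)\,pr(x|c)$. The factor $pr(x|c)$ cancels inside the logarithm, and Theorem~\ref{theorem:refined} becomes
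\begin{equation}
    \sum_c pr(c)\log\frac{pr(c)}{q(c)}\geq h_t(\Delta_q).
\end{equation}
The family above has this form, with $pr(x_1|c_1)=pr(x_2|c_2)=pr(x_2|c_3)=1$. Therefore, it also confirms the tightness for class priors shown in \cite{yang2025classification}.

\section{Error Bound for Sequences}
Now let $pr$ and $q$ be distributions of a class sequence $c_1^N$ of fixed length $N$ and an observation sequence $X$. Let $pr_n(c,X)$ and $q_n(c,X)$ be their marginals for the class at position $n$. As in \eqref{eq:rules}, these define decision rules $c_*^n(X)$ and $c_q^n(X)$, with Bayes error $E_*^n$ and mismatch $\Delta_q^n$. For the averaged Hamming distance, the Bayes error and the mismatch are
\begin{equation}
    \overline{E_*}=\frac1N\sum_n E_*^n,\qquad
    \overline{\Delta_q}=\frac1N\sum_n\Delta_q^n.
\end{equation}
In \cite{yang2025classification}, the bound
\begin{equation}
    \KL\geq h_t(\overline{\Delta_q})
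    \label{eq:sequence}
\end{equation}
is derived by applying Theorem~\ref{theorem:refined} with the same threshold at every position, a step that requires $E_*^n\leq t$ for all $n$. We show that $\overline{E_*}\leq t<0.5$ suffices.

For each position $n$, replace \eqref{eq:z} by
\begin{equation*}
    z_n(c_1^N,X):=\delta\big(c_n,c_*^n(X)\big)-\delta\big(c_n,c_q^n(X)\big),
\end{equation*}
and let $b_n$ be the probability of $z_n=-1$ under $pr$. As before, $z_n=1$ has probability $\Delta_q^n+b_n$, and we have $\Delta_q^n+2b_n\leq 1$ and $b_n\leq E_*^n$. Since $c_q^n(X)$ maximizes $q_n(c,X)$, the total mass of $(1+sz_n)\,q$ is at most $1$. The computation \eqref{eq:key}, carried out on whole sequences, gives
\begin{equation*}
    \KL\geq(\Delta_q^n+b_n)\log(1+s)+b_n\log(1-s)
\end{equation*}
for every $n$ and every $0\leq s<1$. All these inequalities are linear in $\Delta_q^n$, $b_n$ and $E_*^n$. Averaging them over $n$ yields \eqref{eq:tau} and \eqref{eq:key} with $\overline{\Delta_q}$ in place of $\Delta_q$ and $\frac1N\sum_n b_n$ in place of $b$. The same choices of $s$ then prove \eqref{eq:sequence} and, for $t>0$, the linear bound \eqref{eq:linear} for $\overline{\Delta_q}$.

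\section{Conclusion}
In this work, the tight bound of Yang et al.\ between the KL divergence and the error mismatch was proved by one reweighting of the model distribution. The Bayes error constraint was needed only to bound the probability that the model-based decision is correct while the Bayes decision is wrong. The linear approximation and the bounds for class priors and sequences followed from the same inequality, the last under a constraint on the average Bayes error alone.

\end{document}
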